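\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\I}{\mathcal{I}}

\title{\LARGE\bf Funnel-based Control of Underactuated Systems with Gaussian Process Drift:\\ Almost Sure Robustness for Unbounded-Horizon Specifications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study controller synthesis for $\dot x=f(x)+g(x)u$ with unknown drift, compact state and input constraints, and specifications of unbounded horizon. The drift is drawn from a smooth Gaussian process prior with full support. The known smooth matrix $g$ only needs independent columns, so one input is enough in any dimension. We prove that, almost surely and for small $s>0$, every constrained trajectory of the tilted model $f+s[g_1,[g_1,f]]$ is the center of a funnel of radius $O(\sqrt s)$ that feedback can enforce forever, against model errors up to a fixed multiple of $s$. We deduce that, for each specification with a Lipschitz score, errors of size $\epsilon$ almost surely change the optimal score by $O(\sqrt\epsilon\log^2(1/\epsilon))$. No stability or controllability is assumed. A planar example shows that the exponent $1/2$ is optimal. For the squared exponential prior and $N$ uniformly distributed noisy samples, planning on the tilted posterior mean almost surely comes within $N^{-1/4+o(1)}$ of the best score attainable with $f$ known.
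\end{abstract}

\section{INTRODUCTION}

A controller designed from data has to tolerate the error that remains in the learned model. With Gaussian processes (GPs), the usual method is to bound this error and treat it as a disturbance. This has been done with reachable sets \cite{akametalu}, barrier functions \cite{jagtap} and symbolic models \cite{hashimoto}. Gorantla et al.\ \cite{source} combine it with funnel control \cite{bechlioulis} to reach a goal set. Their feedback cancels a pessimistic version of the posterior mean, which requires full actuation, and the input is unconstrained. They leave input constraints and temporal logic specifications open. Input-constrained funnels have since been learned from data, with feasibility checked afterwards \cite{trakas}.

Once the input is limited, it is not clear that any amount of data is enough. Over an unbounded horizon, an arbitrarily small error can make a feasible task infeasible, or the reverse. Existing completeness theorems exclude this by hypothesis. They assume incremental stability \cite{pola}, or they apply to instances that are robust \cite{franzle,liu18,ratschan,platzer}. The closest result we know is due to Liu \cite{liu21}, who treats temporal logic and replaces robustness by local controllability along a satisfying trajectory. That hypothesis can fail along singular trajectories of underactuated systems. Similarly, Colonius and Kliemann \cite{colonius} identify controllability with chain controllability for all but countably many control ranges, under an inner-pair condition.

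This paper shows that, under a smooth GP prior with full support, such hypotheses are almost surely unnecessary. We assume that the input matrix is smooth with independent columns, that the constraint sets are compact, and that the specification has a score that is Lipschitz in the uniform distance between trajectories. There are three results.
\begin{enumerate}
\item The pessimistic model of \cite{source} has an underactuated counterpart that serves all specifications at once. If $\mu$ is a good enough model, then every constrained trajectory of $\mu+s[g_1,[g_1,\mu]]$ can be tracked forever within $O(\sqrt s)$ (Theorem~\ref{thm:funnel}). This can be impossible for trajectories of $\mu$ itself.
\item For each specification, almost surely, helpful and hostile disturbances of size $\epsilon$ give optimal scores that differ by $O(\sqrt\epsilon\log^2(1/\epsilon))$ (Theorem~\ref{thm:gap}). The exponent is optimal (Proposition~\ref{prop:sharp}).
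\item For the squared exponential prior, $N$ uniformly distributed samples almost surely give a controller, and an estimate of the optimal score, with error $N^{-1/4+o(1)}$ (Theorem~\ref{thm:learn}).
\end{enumerate}
The constants depend on the drift. Unlike that of \cite{source}, our feedback solves an optimization problem at each sampling time, and we make no claim about the computational cost of planning.

Several tools are classical. The second-order variations come from the proofs of the Goh and generalized Legendre conditions \cite{goh}, \cite[Ch.~20]{agrachev}. Proposition~\ref{prop:regular} is related to the generic properties of singular trajectories in \cite{bonnard,chitour}, but here $g$ is fixed and the conclusion holds with probability one. Its proof uses a Bulinskaya-type lemma \cite{azais} and a smooth, formal version of Sussmann's passage from measurable to analytic controls \cite{sussmann}. Exploiting monotonicity in a parameter is an idea found in \cite{colonius}. Our contribution is to find a direction in the space of drifts along which all specifications are nearly monotone.

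Section~\ref{sec:problem} states the problem. Section~\ref{sec:gp} proves the two facts about GPs that we need. Section~\ref{sec:funnel} contains the controller and the main theorems, and Section~\ref{sec:case} shows their limits on planar examples.

\section{PROBLEM FORMULATION}\label{sec:problem}
\subsection{Notations}
The Euclidean norm is $|\cdot|$, and $A^r$ is the closed $r$-neighborhood of a set $A$. Smooth means $C^\infty$. Covectors are rows. The Lie bracket is $[Y,Z]=DZ\,Y-DY\,Z$, and $\mathcal L_Y$ is the derivative along $Y$, applied componentwise. A smooth function of $t$ is \emph{flat} if its Taylor series at $0$ vanishes.

We fix a compact set $X\subset\R^n$, a nonempty initial set $X_a\subset X$, a compact convex set $U\subset\R^m$, and a closed box $\Omega\supset X^1$. The norm of $C^k(\Omega)$ is $\|\cdot\|_k$, and $\|\cdot\|_\infty$ is the essential supremum over time.

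\subsection{Problem Formulation}
The system is
\begin{equation}\label{sys}
\dot x=f(x)+g(x)u,\qquad x\in\R^n,\quad u\in\R^m,\quad 1\le m\le n.
\end{equation}

\begin{assumption}\label{A1}
The map $g$ is known and smooth, and its columns $g_1,\dots,g_m$ are linearly independent at every point.
\end{assumption}

This assumption is in force throughout. For a vector field $Y$ we write
\[
\T Y:=[g_1,[g_1,Y]].
\]

\begin{assumption}\label{A2}
The drift is $f=h_0+\sum_{j\ge1}\xi_jh_j$. The $h_j$ are fixed smooth vector fields and the $\xi_j$ are independent standard normal variables. The series converges almost surely in $C^\infty(\R^n,\R^n)$, and $h_1,h_2,\dots$ span a dense subspace of that space. The topology is locally uniform convergence of all derivatives.
\end{assumption}

For the statements about learning we use a special case.

\begin{assumption}\label{A3}
The components $f_i$ are independent centered GPs with known kernels $\sigma_i^2\exp(-\sum_j(x_j-x_j')^2/2l_{ij}^2)$, where $\sigma_i,l_{ij}>0$. We observe $x^{(j)}$ and $y^{(j)}=f(x^{(j)})+w^{(j)}$ for $j=1,2,\dots$. The $x^{(j)}$ are uniform on $\Omega$, $w^{(j)}\sim\mathcal N(0,\sigma_w^2I_n)$, and all of these are independent of each other and of $f$.
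\end{assumption}

A \emph{run} is a pair $(x,u)$ on $[0,T]$ or $[0,\infty)$, with $x$ locally absolutely continuous and $u$ measurable and locally bounded. The distance between runs of equal duration is $\max\{\|x-x'\|_\infty,\|u-u'\|_\infty\}$. An \emph{$\epsilon$-run of $f$} satisfies $\dot x=f(x)+g(x)u+d$ with $\|d\|_\infty\le\epsilon$. A \emph{run of $f$} is a $0$-run.

\begin{definition}
A \emph{specification} is a score $J$ from runs to $[-1,1]$ that is $1$-Lipschitz on the runs of each duration and equals $-1$ on runs that leave $X\times U$.
\end{definition}

For example, let $X=X_s^1$ and $U=U_s^1$, and take any set of runs with values in $X_s\times U_s$. The signed distance to this set, positive inside and truncated to $[-1,1]$, is a specification. This is the robustness degree of \cite{fainekos}. It covers reach-avoid tasks with free final time and temporal logic formulas with unbounded operators, under the constraint $u\in U_s$. A positive score implies that the task and the constraints are met.

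A \emph{controller} consists of a duration and a rule that, at each integer time $k$, selects the input on $[k,k+1)$ from $k$ and $x(k)$. A closed-loop solution that escapes to infinity prematurely has score $-1$. Define
\begin{align*}
V_\epsilon^+(f)&=\inf_{x_0\in X_a}\ \sup\{J(x,u): (x,u)\text{ is an $\epsilon$-run of $f$ from }x_0\},\\
V_\epsilon^-(f)&=\inf_{x_0\in X_a}\ \sup_{\text{controllers}}\ \inf_{\|d\|_\infty\le\epsilon}J(\text{closed-loop run from }x_0).
\end{align*}
Then $V(f):=V_0^+(f)$ is the best score attainable from all of $X_a$ when $f$ is known, and $V_\epsilon^-\le V\le V_\epsilon^+$. The gap $\Delta_\epsilon:=V_\epsilon^+-V_\epsilon^-$ is nondecreasing in $\epsilon$. If $\|f-f'\|_0\le\epsilon'$, then
\begin{equation}\label{compare}
V^-_{\epsilon+\epsilon'}(f')\le V^-_\epsilon(f)\le V^+_\epsilon(f)\le V^+_{\epsilon+\epsilon'}(f').
\end{equation}
Indeed, an $\epsilon$-run of $f$ is an $(\epsilon+\epsilon')$-run of $f'$ while it stays in $\Omega$. Once it has left $X$, its score is $-1$ however it continues.

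\begin{problem}\label{prob}
Given a specification, construct from the first $N$ samples a controller whose score on \eqref{sys}, from every $x_0\in X_a$, is at least $V(f)-o(1)$. Construct also a confidence interval for $V(f)$ whose length tends to zero.
\end{problem}

\section{GAUSSIAN PROCESS APPROXIMATION AND REGULARITY}\label{sec:gp}
\subsection{Approximation Error}
Under Assumption~\ref{A3}, comparing covariances gives the representation
\[
f_i(x)=\sigma_i\,e^{-z^Tz/2}\sum_{\alpha}\xi_{i\alpha}\frac{z^\alpha}{\sqrt{\alpha!}},\qquad z_j=x_j/l_{ij},
\]
where $\alpha$ ranges over multi-indices. The suprema of these basis functions on any compact subset of $\mathbb C^n$ are summable. Hence $f$ is entire, and its supremum on such a set has all moments. Polynomials are dense in $C^\infty$, so Assumption~\ref{A2} holds.

Let $\mu_N$ be the posterior mean given $N$ samples \cite{rasmussen}. Fix $\beta\in(0,1)$. Let $\epsilon_N$ be the least number such that $\|f-\mu_N\|_0>\epsilon_N$ has posterior probability at most $\beta/(N(N+1))$. A union bound gives
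\begin{equation}\label{conf}
\mathbb P\{\|f-\mu_N\|_0\le\epsilon_N\text{ for all }N\}\ge1-\beta.
\end{equation}
The next estimate is of a standard kind.

\begin{proposition}\label{prop:gp}
Under Assumption~\ref{A3}, for every $\theta<1/2$, almost surely $\|f-\mu_N\|_3\le N^{-\theta}$ and $\epsilon_N\le N^{-\theta}$ for all large $N$.
\end{proposition}
\begin{proof}
Let $P_\alpha$ be the tensor Legendre polynomials, orthonormal for the uniform probability on $\Omega$, and let $f_\alpha$ be the coefficients of $f$. The norms $\|P_\alpha\|_3$ grow polynomially in $|\alpha|$. Since $P_\alpha$ is orthogonal to polynomials of lower total degree, Cauchy's estimates give $|f_\alpha|\le CZe^{-|\alpha|}$. Here $Z$ is the supremum of $|f|$ on a fixed large polydisc. Put
\[
\hat f=\sum_{|\alpha|\le\log N}\hat f_\alpha P_\alpha,\qquad \hat f_\alpha=\frac1N\sum_{j\le N}y^{(j)}P_\alpha(x^{(j)}).
\]
Given $f$, each $\hat f_\alpha-f_\alpha$ is an average of $N$ independent centered variables. By the Marcinkiewicz--Zygmund inequality, for $r\ge2$ its $L^r$ norm is at most $N^{-1/2}$ times a polynomial in $|\alpha|$. Adding the tail of the series, we find that $\|f-\hat f\|_3$ has $L^r$ norm $O(N^{-1/2}\log^CN)$.

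Since $\mu_N-\hat f=\mathbb E[f-\hat f\mid\text{data}]$, Jensen's inequality gives the same bound for $\|f-\mu_N\|_3$. As $r$ is arbitrary, $q_N:=\mathbb P\{\|f-\mu_N\|_3>N^{-\theta}\}$ decays faster than every power of $N$. Markov's inequality gives $\mathbb P\{\epsilon_N>N^{-\theta}\}\le N(N+1)q_N/\beta$. Both claims follow from the Borel--Cantelli lemma.
\end{proof}

\subsection{Almost Every Drift Is Regular}
An \emph{adjoint} along a run of $f$ is a nonzero solution of
\begin{equation}\label{adj}
\dot p=-p\Big(Df(x)+\sum_iu_iDg_i(x)\Big).
\end{equation}

\begin{definition}\label{def:regular}
A smooth drift $f$ is \emph{regular} if the following holds along every run of $f$ of positive duration. If an adjoint satisfies $p\,g_j(x)\equiv0$ and $p\,[g_1,g_j](x)\equiv0$ for all $j$, then
\[
p\,\T g_j(x)\equiv0\ \text{ for all }j,\qquad\text{and}\qquad p\,\T f(x)\not\equiv0.
\]
\end{definition}

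Regularity does not exclude runs with an uncontrollable linearization. To show that it is typical we need two lemmas. The $r$-jet of $f$ at $x$ is the list $j^rf(x)$ of its derivatives up to order $r$.

\begin{lemma}\label{lem:count}
Let $\Theta$ be a smooth second countable manifold. Consider linear equations $A(\vartheta)\,j^rf(x(\vartheta))=y(\vartheta)$, where $A,x,y$ are deterministic and smooth on $\Theta$, and $\operatorname{rank}A(\vartheta)>\dim\Theta$ everywhere. Under Assumption~\ref{A2}, almost surely no $\vartheta\in\Theta$ solves them.
\end{lemma}
\begin{proof}
Fix $\vartheta_0$ and keep $R=\dim\Theta+1$ equations that are independent there. By density, there are $R$ indices $j\ge1$ for which the vectors $A(\vartheta)j^rh_j(x(\vartheta))$ form a basis of $\R^R$, for all $\vartheta$ near $\vartheta_0$. Condition on the other coefficients. The equations then express the $R$ selected coefficients as a smooth function of $\vartheta$. The image of this function is Lebesgue null in $\R^R$. Countably many such neighborhoods cover $\Theta$.
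\end{proof}

\begin{lemma}\label{lem:smooth}
Let $Y_0,\dots,Y_m$ be smooth vector fields on a Euclidean space. Let $z$ solve $\dot z=Y_0+\sum_iu_iY_i$ on an open interval, with $u$ bounded and measurable. Then there are an open subinterval $I$ and a smooth feedback $\nu$ with the following property. Along the integral curve of $Y=Y_0+\sum_i\nu_iY_i$ starting at any point of $z(I)$, every smooth function that vanishes on $z(I)$ is flat.
\end{lemma}
\begin{proof}
Let $\mathcal Z(I)$ be the space of smooth functions vanishing on $z(I)$. For $t\in I$ put
\[
W(I,t)=\{(\mathcal L_{Y_1}\chi,\dots,\mathcal L_{Y_m}\chi)(z(t)):\chi\in\mathcal Z(I)\}\subset\R^m.
\]
Choose $(I,t_0)$ so that this subspace has the largest possible dimension $r$, and choose $\chi_1,\dots,\chi_r$ giving a basis. Shrink $I$ around $t_0$ so that these $r$ rows remain independent near the compact closure of $z(I)$. By maximality they span $W(I,t)$ for all $t\in I$. A right inverse and a cutoff give a smooth $\nu$ with $\mathcal L_Y\chi_l=0$ on $z(I)$ for $l\le r$.

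Since also $\frac d{dt}\chi_l(z(t))=0$, the vector $u(t)-\nu(z(t))$ is orthogonal to $W(I,t)$ for almost every $t\in I$. Thus every $\chi\in\mathcal Z(I)$ satisfies $\mathcal L_Y\chi(z(t))=\frac d{dt}\chi(z(t))=0$ almost everywhere. By continuity $\mathcal L_Y\chi\in\mathcal Z(I)$. Iterating, all $\mathcal L_Y^k\chi$ vanish on $z(I)$.
\end{proof}

\begin{proposition}\label{prop:regular}
Under Assumptions~\ref{A1} and~\ref{A2}, the drift is almost surely regular.
\end{proposition}
\begin{proof}
The claim is vacuous if $m=n$, so let $m<n$. Let $\Pi(x)$ be the orthogonal projection onto $(\operatorname{Im}g(x))^\perp$, and put $\Psi_j=\Pi[g_1,g_j]$. We show that almost surely no run has an adjoint that, on an open interval, satisfies $p\,g(x)\equiv0$ and one of the following.
\begin{itemize}
\item[(P1)] $pB(x)\equiv0$ and $B(x)\notin\operatorname{Im}g(x)$ throughout, where $B$ is some $[g_1,g_j]$.
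\item[(P2)] $\psi(x)\equiv0$ and $\mathcal L_{g_1}\psi(x)\ne0$ throughout, where $\psi$ is a component of some $\Psi_j$.
\item[(P3)] $p\,\T f(x)\equiv0$.
\end{itemize}
This suffices. Take an adjoint as in Definition~\ref{def:regular}. Without (P1), every $\Psi_j$ vanishes along $x$. Write $[g_1,g_j]=\Psi_j+\sum_ic_ig_i$ with smooth $c_i$, and bracket with $g_1$. This gives $p\,\T g_j=p\,D\Psi_j\,g_1$ along $x$, which is zero without (P2). The absence of (P3) is the remaining requirement.

Suppose that one of the patterns occurs. Apply Lemma~\ref{lem:smooth} to $z=(x,p)$, and put $F=f+g\nu$. From any point $(x_0,p_0)\in z(I)$ we obtain a smooth solution of \eqref{sys} and \eqref{adj}, again written $(x,p,u)$. Along it, $p\,g(x)$ is flat, and so is $pB(x)$, $\psi(x)$ or $p\,\T f(x)$, according to the pattern. In each of three cases we derive equations that Lemma~\ref{lem:count} excludes.

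\textit{Case I: $F=0$ on $z(I)$.} Then $\dot x$ is flat. By Assumption~\ref{A1}, so is $u-u_0$, where $u_0=u(0)$. Put $A=Df(x_0)+\sum_iu_{0i}Dg_i(x_0)$. Then $p-p_0e^{-tA}$ is flat. Hence all $p_0A^k$ annihilate $g(x_0)$, and also $B(x_0)$ in (P1) and $\T f(x_0)$ in (P3). Their complex span contains a left eigenvector $\pi$ of $A$, which we normalize to have one coordinate equal to $1$. Thus
\begin{equation}\label{equil}
f(x_0)+g(x_0)u_0=0,\qquad \pi A=\lambda\pi.
\end{equation}
The parameters are $(x_0,u_0,\pi,\lambda)$, subject to $\pi g(x_0)=0$.

If $\lambda$ is not real, then $\operatorname{Re}\pi$ and $\operatorname{Im}\pi$ are independent. The equations \eqref{equil} have real rank $3n$, and the parameters have dimension $n+m+2(n-m-1)+2=3n-m$.

If $\lambda$ is real, take $\pi$ real. The rank and the dimension are then both $2n$. In (P1) the condition $\pi B(x_0)=0$ lowers the dimension by one, and in (P2) the condition $\psi(x_0)=0$ does so. In (P3) the equation $\pi\T f(x_0)=0$ raises the rank by one, because it contains $\pi D^2f(g_1,g_1)$.

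\textit{Case II: the pattern is (P3), and on $z(I)$ the vector $F$ is everywhere parallel to $g_1$ and somewhere nonzero.} Start where $F\ne0$. The $2\times2$ minors of $(F,g_1)$ are flat, so $\dot x-\varsigma(t)g_1(x)$ is flat for a smooth $\varsigma$ with $\varsigma(0)\neq0$. Hence $(\Pi f)(x)=\Pi(x)\dot x$ is flat. Repeated differentiation gives
\[
\mathcal L_{g_1}^k(\Pi f)(x_0)=0,\qquad k=0,\dots,n.
\]
The $k$th equation has leading term $\Pi D^kf(g_1,\dots,g_1)$. So the rank is at least $n+1$, while the only parameter is $x_0\in\R^n$.

\textit{Case III: all other situations.} Start where $F\ne0$ and, in (P3), where $F$ and $g_1$ are independent. Let $K=4n$. As parameters take the Taylor polynomials
\[
\hat x=\sum_{k\le K+1}x_kt^k,\qquad \hat p=\sum_{k\le K+1}p_kt^k,\qquad \hat u=\sum_{k\le K}u_kt^k.
\]
They lie in a space of dimension $(2n+m)K+4n+m$. We restrict to the open subset on which $p_0\ne0$, $x_1\ne0$, and the following are independent: the columns of $g(x_0)$ and $B(x_0)$ in (P1); $p_0$ and $D\psi(x_0)$ in (P2); $x_1$ and $g_1(x_0)$ in (P3). In (P2) our solution meets this condition because $p_0g_1=0\ne D\psi\,g_1$.

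The function $\frac d{dt}(p\dot x)=p\,g(x)\dot u$ is flat. So, for $k=1,\dots,K$, the coefficient of $t^k$ vanishes in $\hat p\,g(\hat x)$ and in $\hat p\dot{\hat x}$. It also vanishes in $\hat pB(\hat x)$ in (P1), and in $\frac d{dt}\psi(\hat x)$ in (P2). These constraints do not involve $f$, and they are block triangular in the variables $(p_k,x_{k+1})$. The $k$th diagonal block consists of
\[
p_kg(x_0),\qquad p_kx_1+(k+1)p_0x_{k+1},
\]
together with $p_kB(x_0)$ in (P1) and $(k+1)D\psi(x_0)x_{k+1}$ in (P2). Each block is onto. The constraints therefore define a manifold $\Theta$ with
\[
\dim\Theta=\begin{cases}(2n-2)K+4n+m&\text{in (P1) and (P2)},\\ (2n-1)K+4n+m&\text{in (P3)}.\end{cases}
\]

The equations for $j^{K+2}f(x_0)$ state that the coefficients of $t^0,\dots,t^K$ vanish in
\[
f(\hat x)+g(\hat x)\hat u-\dot{\hat x},\qquad
\hat p\Big(Df(\hat x)+\sum_i\hat u_iDg_i(\hat x)\Big)+\dot{\hat p},
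\]
and, in (P3), in $\hat p\,\T f(\hat x)$. To bound the rank, choose a hyperplane $H$ complementary to $x_1$, containing $g_1(x_0)$ in (P3). Use local coordinates $(t,y)\mapsto\hat x(t)+y$ with $y\in H$. Let $y_1,\dots,y_{n-1}$ be linear coordinates on $H$, with $y_1(g_1(x_0))=1$ in (P3), and choose a vector $e$ with $p_0e=1$.

Adding to $f$ the fields $t^ke_i$, where $e_i$ are the coordinate vectors, changes the first group of coefficients arbitrarily. The fields $t^ky_le$ preserve the first group and change the restriction of the second to $H$ arbitrarily. The fields $t^ky_1^2e$ preserve both groups and change the third arbitrarily. So the rank is at least $(2n-1)(K+1)$ in (P1) and (P2), and at least $2n(K+1)$ in (P3). With $K=4n$, it exceeds $\dim\Theta$.

Only finitely many parameter manifolds occur in the three cases, and none depends on $f$. Lemma~\ref{lem:count} completes the proof.
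\end{proof}

\section{UNBOUNDED-HORIZON SYNTHESIS USING FUNNEL-BASED CONTROL}\label{sec:funnel}
A fast oscillation of the first input produces an average velocity along $\T f$. Its coefficient is a square, so it can be increased from zero but not decreased. We therefore plan with a model that already contains the term $s\T f$. The feedback can then correct errors of either sign, by oscillating more or less than the plan requires.

\subsection{One Sampling Period}
Let $E_f(y,u)$ be the state of \eqref{sys} at time $1$ when $x(0)=y$. Call $(f,y,u)$ \emph{admissible} if $f$ is smooth, $y\in X$, $u\in\mathcal U:=L^\infty([0,1],U)$, and the solution $x$ stays in $X^{1/2}$ on $[0,1]$. For such a triple, let $\Phi(t)$ be the transition matrix of the linearization from time $t$ to time $1$. For a possibly time-dependent vector field $Y$, put
\[
\I[Y]=\int_0^1\Phi(t)Y(t,x(t))\,dt.
\]
Let $G^t=(G_1^t,\dots,G_m^t)$ be the push-forward of $g$ by the flow from time $t$ to time $1$. Its time derivative $\dot G_i^t$ is the push-forward of $[f+gu(t),g_i]$. For $a\in L^\infty([0,1],\R^m)$ define
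\[
L(a)=\I[ga],\qquad Q(a)=\frac12\iint_{0<r<t<1}[G^ra(r),G^ta(t)]\,dr\,dt.
\]
Here and below, brackets of these push-forwards are evaluated at $E_f(y,u)$.

Take the solution with input $u+a$, and transport its value at each time $t$ to time $1$ by the unperturbed flow. The resulting curve solves $\dot z=G^t(z)a(t)$. Two Picard iterations give
\[
E_f(y,u+a)=E_f(y,u)+L(a)+Q(a)+\frac12\Big(\int_0^1D(G^ta(t))\,dt\Big)L(a)+O(\|a\|_\infty^3).
\]
Consequently, if $L(a)=0$, $\|a\|_\infty,\|b\|_\infty\le M$ and $|e|\le s$, then as $s\to0$,
\begin{equation}\label{expand}
E_f(y+e,u+\sqrt s\,a+sb)=E_f(y,u)+\Phi(0)e+s\big(Q(a)+L(b)\big)+O(s^{3/2}).
\end{equation}
For fixed $M$, the remainder is uniform over admissible triples with bounded $\|f\|_3$.

We give $\mathcal U$ the weak$^*$ topology, in which it is compact and metrizable. If admissible triples converge in $C^3(\Omega)\times X\times\mathcal U$ to a triple with smooth drift, then the solutions converge uniformly and the limit is admissible. This follows from the Arzel\`a--Ascoli theorem, because \eqref{sys} is affine in $u$. The same argument applies to the first and second variational equations. Hence $\I[\T f]$, $L(a)$, $Q(a)$ and the integral \eqref{cone} below are continuous functions of the admissible triple, for fixed test functions.

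\begin{lemma}\label{lem:step}
Let $f_\star$ be regular. There is $\kappa\in(0,1]$ such that, for every $\delta>0$, there are $M,\gamma>0$ with the following property. If $(f,y,u)$ is admissible, $\|f-f_\star\|_3\le\gamma$ and $|\zeta|\le\kappa$, then some $a,b$ with $\|a\|_\infty,\|b\|_\infty\le M$ satisfy
\begin{equation}\label{target}
L(a)=0,\qquad |Q(a)+L(b)-\I[\T f]-\zeta|<\delta.
\end{equation}
\end{lemma}
\begin{proof}
\textit{Step 1: the tilt is interior to a cone.} For an admissible $(f_\star,y,u)$, let $\mathcal C\subset\R^n$ be the convex cone of vectors
\begin{equation}\label{cone}
\I\Big[gb+w_1\Big(\T f_\star+\sum_ju_j\T g_j\Big)+\sum_{j\ge2}w_j[g_1,g_j]\Big],
\end{equation}
where $b,w_1,\dots,w_m$ are smooth with compact support in $(0,1)$ and $w_1\ge0$. Suppose that $\I[\T f_\star]$ is not interior to $\mathcal C$. Then some covector $\pi\ne0$ is nonpositive on $\mathcal C$ and has $\pi\I[\T f_\star]\ge0$.

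Since $b,w_2,\dots,w_m$ have arbitrary sign, the adjoint $p=\pi\Phi$ annihilates all $g_j$ and $[g_1,g_j]$. Varying $w_1$ gives $p(\T f_\star+\sum_ju_j\T g_j)\le0$ almost everywhere. By regularity, the continuous function $p\,\T f_\star$ is nonpositive and not identically zero. Thus $\pi\I[\T f_\star]<0$, a contradiction.

So $\I[\T f_\star]$ is interior to a simplex whose vertices have the form \eqref{cone}. Keep their test functions fixed and vary $(y,u)$. By continuity and compactness, there is $\kappa\in(0,1]$ such that $\I[\T f_\star]+\zeta\in\mathcal C$ for all admissible $(f_\star,y,u)$ and all $|\zeta|\le\kappa$.

\textit{Step 2: oscillations generate the cone.} If $v$ is smooth with compact support in $(0,1)$, two integrations by parts give
\begin{equation}\label{goh}
2Q(\dot v)=\int_0^1[G^tv,G^t\dot v]\,dt+\int_0^1[\dot G^tv,G^tv]\,dt+\iint_{r<t}[\dot G^rv(r),\dot G^tv(t)]\,dr\,dt.
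\end{equation}
For $\sigma\in\R^{n+1}$, let $S(\tau)=\sum_{l=1}^{n+1}\sigma_l\sin l\tau$, and let $R$ be its antiderivative with mean zero. Given $\alpha_j\in C_c^\infty(0,1)$ and $\omega>0$, put
\[
v_1=\alpha_1S(\omega t),\qquad v_j=\omega^{-1}\alpha_jR(\omega t)\quad(j\ge2),\qquad a_\sigma=\dot v.
\]
Let $|\sigma|=1$ and $\omega\to\infty$. The first integrand in \eqref{goh} is $\sum_{i<j}(v_i\dot v_j-v_j\dot v_i)[G_i^t,G_j^t]$. Its coefficients are $O(1/\omega)$ for $i\ge2$. For $i=1$ they equal $\alpha_1\alpha_j(S^2-RS')(\omega t)+O(1/\omega)$, and $S^2-RS'$ has mean $1$.

The second integrand is $\alpha_1^2S^2(\omega t)[\dot G_1^t,G_1^t]+O(1/\omega)$. Here $S^2$ has mean $1/2$, and $[\dot G_1^t,G_1^t]$ is the push-forward of $\T f_\star+\sum_ju_j\T g_j$. The last integral tends to zero, since its kernel is bounded and $v$ is bounded and tends weakly to zero.

By the Riemann--Lebesgue lemma, $Q(a_\sigma)+L(b)$ therefore tends to \eqref{cone} with $w_1=\alpha_1^2/4$ and $w_j=\alpha_1\alpha_j/2$. The convergence is uniform on $|\sigma|=1$, because $Q(a_\sigma)$ is a quadratic form in $\sigma$. These limits are dense in $\mathcal C$. Indeed, given $w_1,\dots,w_m$, take a cutoff $\chi$ equal to $1$ near their supports. Set $\alpha_1=2\chi\sqrt{w_1+\iota}$ and $\alpha_j=2w_j/\alpha_1$, extended by zero, and let $\iota\downarrow0$.

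\textit{Step 3: uniformity.} Suppose the conclusion fails for some $\delta$. Take counterexamples $(f_k,y_k,u_k,\zeta_k)$ for $M=k$ and $\gamma=1/k$. A subsequence converges to some $(f_\star,y,u,\zeta)$. By Steps 1 and 2, we can fix $b$, the $\alpha_j$ and $\omega$ so that the inequality in \eqref{target} holds at the limit for every $a_\sigma$ with $|\sigma|=1$. By continuity it holds at the $k$th point for all these $a_\sigma$, once $k$ is large. At that point, $\sigma\mapsto L(a_\sigma)$ is a linear map from $\R^{n+1}$ to $\R^n$, so it vanishes at some unit vector. The norms of $a_\sigma$ and $b$ are bounded independently of $k$, which is a contradiction.
\end{proof}

\subsection{The Funnel Controller}
Fix a model $\mu$, a reference run $(\bar x,\bar u)$, and an input margin $\rho>0$. On $[k,k+1)$ apply
\begin{equation}\label{contr}
u(t)=\bar u(t)+v_k(t-k),\qquad
v_k\in\operatorname*{arg\,min}_{\|v\|_\infty\le\rho}\big|E_\mu\big(x(k),\bar u(k+\cdot)+v\big)-\bar x(k+1)\big|.
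\end{equation}
Set $v_k=0$ on a final incomplete period, or if there is no minimizer.

\begin{theorem}\label{thm:funnel}
Let Assumption~\ref{A1} hold and let $f_\star$ be regular, as almost every drift is under Assumption~\ref{A2}. There are $\gamma,c,\rho_0>0$ and $C\ge1$ with the following property. Let $\mu$ be smooth with $\|\mu-f_\star\|_3\le\gamma$, and let $0<C\sqrt s\le\rho\le\rho_0$. Let $(\bar x,\bar u)$ be any $cs$-run of the tilted model
\[
\mu+s\T\mu
\]
with values in $X\times U$, of finite or infinite duration. Then every solution of
\[
\dot x=\mu(x)+g(x)u+d,\qquad \|d\|_\infty\le cs,\qquad x(0)=\bar x(0),
\]
under \eqref{contr} exists for the whole duration, stays in $X^{1/2}$, and satisfies
\begin{equation}\label{funnel}
\|u-\bar u\|_\infty\le\rho,\qquad \|x-\bar x\|_\infty\le C\rho,\qquad |x(k)-\bar x(k)|\le s\ \text{ at integer times}.
\end{equation}
\end{theorem}
\begin{proof}
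Let $\ell$ bound the Lipschitz constant of $\mu+gu$ on $\Omega$ for $\|\mu-f_\star\|_3\le1$ and $u\in U^1$, and put $\Lambda=e^\ell$. Then $|\Phi(t)|\le\Lambda$. Within $\Omega$, a disturbance of size $\epsilon$ moves a solution by at most $\Lambda\epsilon$ in unit time. Take $\kappa$ from Lemma~\ref{lem:step} and set
\[
\delta=\frac{\kappa}{3\Lambda},\qquad c=\frac{\kappa}{6\Lambda^2}.
\]
Take the corresponding $M$ and $\gamma\le1$. We will choose $C\ge\max\{1,2M\}$ and then a small $\rho_0\le1$, so that $s\le\rho^2$ is small.

We prove by induction that $e_k=x(k)-\bar x(k)$ satisfies $|e_k|\le\kappa s/\Lambda$. This holds for $k=0$. Suppose it holds for $k$. Consider the solutions for the drift $\mu$ that start from $x(k)$ or $\bar x(k)$, with input within $\rho$ of $\bar u$ and disturbance at most $cs$. By Gronwall's inequality, they stay within $C\rho$ of $\bar x$ during the next period, for a fixed $C$ and $C\rho_0\le1/2$. This gives \eqref{funnel} on that period.

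If the period is complete, it follows that $(\mu,\bar x(k),\bar u(k+\cdot))$ is admissible. It also follows, by weak$^*$ compactness, that the minimum in \eqref{contr} is attained. Let $E$ be the endpoint for this triple. Linearizing the equation of the reference gives
\[
|\bar x(k+1)-E-s\I[\T\mu]|\le\Lambda cs+O(s^2).
\]
Apply Lemma~\ref{lem:step} with $\zeta=-\Phi(0)e_k/s$, and put $v=\sqrt s\,a+sb$. Then $\|v\|_\infty\le2M\sqrt s\le\rho$, and \eqref{expand} gives
\[
\big|E_\mu\big(x(k),\bar u(k+\cdot)+v\big)-\bar x(k+1)\big|\le\delta s+\Lambda cs+O(s^{3/2}).
\]
The minimizer does at least as well, and $d$ adds at most $\Lambda cs$. Hence
\[
|e_{k+1}|\le\frac{2\kappa s}{3\Lambda}+O(s^{3/2})\le\frac{\kappa s}{\Lambda}
\]
if $\rho_0$ is small. No constant depends on $k$, on $\mu$, or on the reference.
\end{proof}

\subsection{Almost Sure Robustness}
Theorem~\ref{thm:funnel} says that tilting the drift cannot raise the optimal score by much. It could still lower the score sharply. Since the score is bounded, this can happen only rarely along the direction of the tilt.

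\begin{theorem}\label{thm:gap}
Let Assumptions~\ref{A1} and~\ref{A2} hold, and fix a specification $J$. For almost every $f$ there is $C_f<\infty$ such that, for all sufficiently small $\epsilon>0$,
\[
V_\epsilon^+(f)-V_\epsilon^-(f)\le C_f\sqrt\epsilon\,\log^2(1/\epsilon).
\]
\end{theorem}
\begin{proof}
For each regular $f_\star$, take the constants of Theorem~\ref{thm:funnel}. Decrease $\gamma$ so that $\|\T f-\T f_\star\|_0\le c/4$ on the set $\mathcal B$ of smooth $f$ with $\|f-f_\star\|_3<\gamma$. By separability, countably many such sets cover all regular drifts. By Proposition~\ref{prop:regular}, it suffices to prove the claim for almost every $f$ in one of them.

Choose a finite linear combination $h$ of $h_1,h_2,\dots$ with $\|h-\T f_\star\|_0\le c/4$ and $\|h\|_3>0$. For $f\in\mathcal B$, any $(cs/2)$-run of $f+sh$ in $X\times U$ is a $cs$-run of $f+s\T f$. Track it using Theorem~\ref{thm:funnel} with $\mu=f$ and $\rho=C\sqrt s$. The score is $1$-Lipschitz, and runs that leave $X\times U$ have the least possible score. Thus, for all small $s$,
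\begin{equation}\label{monotone}
V^+_{cs/2}(f+sh)\le V^-_{cs/2}(f)+C^2\sqrt s\qquad\text{for all }f\in\mathcal B.
\end{equation}

Consider any line $f_\tau=\tilde f+\tau h$. The set $I=\{\tau:f_\tau\in\mathcal B\}$ is an interval of length at most $D=2\gamma/\|h\|_3$. For $\tau\in I$, \eqref{monotone} gives
\[
0\le\Delta_{cs/2}(f_\tau)\le V^+_{cs/2}(f_\tau)-V^+_{cs/2}(f_{\tau+s})+C^2\sqrt s.
\]
The differences telescope along any progression of step $s$. So, for every $\tau_0$,
\begin{equation}\label{telescope}
\sum_{\tau\in I\cap(\tau_0+s\mathbb Z)}\Delta_{cs/2}(f_\tau)\le2+C^2\sqrt s\,(D/s+1)\le C_1/\sqrt s.
\end{equation}

We have not assumed that the values are measurable in $f$, so we pass to open sets. Put $s_k=2^{-k}$. Let $O_k$ consist of the smooth $f$ for which some smooth $f'$ satisfies
\[
\|f-f'\|_0<cs_k/4,\qquad \Delta_{cs_k/4}(f')>k^2\sqrt{s_k}.
\]
This set is open, and $\Delta_{cs_k/2}>k^2\sqrt{s_k}$ on it by \eqref{compare}. For large $k$, \eqref{telescope} shows that each progression has at most $C_1/(k^2s_k)$ points with $f_\tau\in O_k\cap\mathcal B$. Integrating over $\tau_0\in[0,s_k)$, we see that $\{\tau:f_\tau\in O_k\cap\mathcal B\}$ has Lebesgue measure at most $C_1/k^2$. By the Borel--Cantelli lemma, the Borel set $\mathcal B\cap\limsup_kO_k$ is null on every line parallel to $h$.

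After a rotation of finitely many $\xi_j$, the random drift has the form $\tilde f+\xi h$, with $\xi$ a nondegenerate normal variable independent of $\tilde f$. By Fubini's theorem, $\mathcal B\cap\limsup_kO_k$ has probability zero. Every other $f\in\mathcal B$ satisfies $\Delta_{cs_k/4}(f)\le k^2\sqrt{s_k}$ for all large $k$. Monotonicity of $\Delta_\epsilon$ in $\epsilon$ finishes the proof.
\end{proof}

\begin{remark}
The null set in Theorem~\ref{thm:gap} may depend on $J$. One null set serves any countable family, such as all temporal logic formulas with rational time bounds over countably many predicates. Also, \cite{source} works with drifts in the reproducing kernel Hilbert space of the kernel. For the squared exponential kernel, an orthonormal basis of that space, with its $j$th element multiplied by $2^{-j}$, gives a prior that satisfies Assumption~\ref{A2} and is carried by the space. So the theorem also applies to almost every such drift.
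\end{remark}

We can now solve Problem~\ref{prob}. The design uses none of the unknown constants above.

\begin{theorem}\label{thm:learn}
Let Assumptions~\ref{A1} and~\ref{A3} hold. Fix a specification $J$ and $\theta\in(0,1/2)$, and put $s_N=N^{-\theta}$. For each $x_0\in X_a$, choose a run of $\mu_N+s_N\T\mu_N$ from $x_0$ whose score is within $\sqrt{s_N}$ of the supremum over such runs. Track it by \eqref{contr} with $\mu=\mu_N$ and $\rho=\sqrt{s_N}\log N$.
\begin{enumerate}
\item[(i)] Almost surely there is $C_f<\infty$ such that, for all large $N$ and all $x_0\in X_a$, the closed-loop run of the true system satisfies
\[
J(x,u)\ge V(f)-C_fN^{-\theta/2}\log^2N.
\]
\item[(ii)] With probability at least $1-\beta$, the intervals $[V^-_{\epsilon_N}(\mu_N),V^+_{\epsilon_N}(\mu_N)]$ contain $V(f)$ for all $N$. Almost surely, both endpoints are $V(f)+O(N^{-\theta/2})$.
\end{enumerate}
\end{theorem}
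\begin{proof}
Almost surely, $f$ is regular and the conclusions of Theorem~\ref{thm:gap} and Proposition~\ref{prop:gp} hold, the latter with an exponent $\theta'\in(\theta,1/2)$. Take the constants of Theorem~\ref{thm:funnel} for $f_\star=f$. For large $N$ we have $\|f-\mu_N\|_3\le\min\{\gamma,cs_N\}$ and $C\sqrt{s_N}\le\rho\le\rho_0$.

The tilted model is within $C's_N$ of $f$ in $\|\cdot\|_0$, where $C'$ depends on $f$. By \eqref{compare}, the planned score is at least $V(f)-\Delta_{C's_N}(f)-\sqrt{s_N}$. If the planned score is $-1$, the true score is no smaller. Otherwise the plan lies in $X\times U$. The true system is then the model $\mu_N$ with disturbance $f(x)-\mu_N(x)$, which is at most $cs_N$ until $x$ leaves $\Omega$. Theorem~\ref{thm:funnel} keeps $x$ in $X^{1/2}$ up to that time, so $x$ never leaves. Tracking therefore loses at most $C\rho$ in score, and Theorem~\ref{thm:gap} gives (i).

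The coverage in (ii) follows from \eqref{compare} and \eqref{conf}. Put $r_N=\epsilon_N+\|f-\mu_N\|_0$, which is at most $2N^{-\theta'}$ for large $N$. By \eqref{compare}, both endpoints lie in $[V^-_{r_N}(f),V^+_{r_N}(f)]$, and so does $V(f)$. Theorem~\ref{thm:gap} gives the rate.
\end{proof}

\begin{remark}
Suppose we sample until the interval in (ii) excludes zero. On the event $V(f)\ne0$, this almost surely stops. The probability of reporting the wrong sign of $V(f)$ is at most $\beta$. If $V(f)>0$, the controller in (i) meets the task and its constraints for all large $N$. We make no claim of termination when $V(f)=0$.
\end{remark}

\section{CASE STUDY}\label{sec:case}
Let $n=2$, $m=1$ and
\[
g=\begin{bmatrix}1\\0\end{bmatrix},\qquad f^\circ(x)=\begin{bmatrix}0\\x_1^2+x_2\end{bmatrix},\qquad\text{so that}\qquad \T f^\circ=\begin{bmatrix}0\\2\end{bmatrix}.
\]
This drift is regular, because $pg=0$ and $p\ne0$ imply $p\,\T f^\circ\ne0$. Resting at the origin is a run of $f^\circ$. If the true drift is $f^\circ+(0,\epsilon)^T$ with $\epsilon>0$, then $\dot x_2\ge x_2+\epsilon$ for every input, and every solution from the origin diverges. So a plan made with the untilted model can be impossible to track, however small the error.

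The tilted model rests at $(0,-2s)$ instead. There, a constant error $|\epsilon|\le s$ of either sign is balanced by $x_1=\sqrt{2s-\epsilon}$. The next result shows that such a square root is unavoidable with positive probability.

\begin{proposition}\label{prop:sharp}
For this $g$ and any prior satisfying Assumption~\ref{A2}, there are $X$, $U$, $X_a$ and a specification $J$ such that, with positive probability, the following holds. For every $\eta>1/2$ and all sufficiently small $\epsilon>0$,
\[
V(f)-V_\epsilon^-(f)\ge\epsilon^\eta.
\]
\end{proposition}
\begin{proof}
The task will be to sweep slowly along the curve of equilibria and to pause at its highest point. Take $X=[-4,4]^2$, $U=[-4,4]$, $\Omega=[-5,5]^2$ and $X_a=\{(1,-1)\}$. If $\|f-f^\circ\|_2$ is small, then on $[-2,2]\times[-5,5]$,
\[
f_2(x)=\lambda(x)\big(x_2-\phi(x_1)\big),\qquad \tfrac12\le\lambda\le2,\qquad \|\phi+x_1^2\|_{C^2[-2,2]}\le\tfrac1{10},
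\]
with $\phi$ smooth. The prior has full support, so any such neighborhood of $f^\circ$ has positive probability. Choose constants $B_r$ so large that, with positive probability, we also have $\|\phi\|_{C^r[-2,2]}\le B_r$ for all $r$. We work on this event.

Let $\mathcal F$ be the class of all smooth $\psi$ on $[-2,2]$ that obey these bounds on $\phi$. Each has $\psi''\le-1$ and a unique maximizer $a_\psi$, with $|a_\psi|\le1/20$. Fix a smooth $1$-periodic $\chi$ with range $[-1,1]$, with $\chi(0)=1$, and with $\chi=0$ on $[1/3,2/3]$. Put
\[
w_\psi(t)=a_\psi+\chi(\sqrt t),\qquad z_\psi(t)=\big(w_\psi(t),\psi(w_\psi(t))\big).
\]
Give finite runs the score $-1$. For infinite runs, let $J$ be the larger of $-1$ and
\[
\min\Big\{3-\max\{\|x_1\|_\infty,\|x_2\|_\infty,\|u\|_\infty\},\ -\inf_{\psi\in\mathcal F}\limsup_{t\to\infty}|x(t)-z_\psi(t)|\Big\}.
\]
This is a specification. It does not depend on the sampled $f$, and $J\le0$.

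\textit{The value is zero.} For large $t$, impose $x_1=w_\phi$ with the small input $u=\dot w_\phi-f_1$. Then $e=x_2-\phi(w_\phi)$ satisfies $\dot e=\lambda e+O(t^{-1/2})$. Integrate backward from $e(T)=0$ and let $T\to\infty$ along a subsequence. This gives a solution with $e=O(t^{-1/2})$. At the times $k^2$ with $k$ large, it is close to $(1,-1)$.

The linearization of the system with drift $f^\circ$ at the equilibrium $(1,-1)$ is controllable. By the inverse function theorem, any two points in a fixed small neighborhood of it can be joined in unit time, with small input and small excursion, for all $f$ close enough to $f^\circ$. We take the neighborhood of $f^\circ$ above small enough for this. We can therefore wait near $(1,-1)$ and join the solution just constructed at a time $k^2$. Thus $V(f)=0$.

\textit{The robust value is negative.} It suffices to treat $\eta<1$. Put $\delta=\epsilon^\eta\ge\epsilon$, and fix a controller. On each pause $[(k+\frac13)^2,(k+\frac23)^2]$, apply the constant disturbance $(0,\pm\epsilon)$. Its sign is that of $y:=x_2-\phi(a_\phi)$ at the start of the pause, with $+$ if $y=0$. Apply no disturbance at other times.

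Suppose the resulting run has $J>-\delta$. Then $|x-z_\psi|<\delta$ eventually, for some $\psi\in\mathcal F$. Over late intervals of unit length, $z_\psi$ varies by $o(1)$. Integrating $\dot x_2$ over such intervals gives $|f_2(w,\psi(w))|\le C\delta$ for all $w\in a_\psi+[-1,1]$. Hence $|\psi-\phi|\le2C\delta$ on $[-1/2,1/2]$.

The interpolation inequality $\|q'\|_{C^0}\le C_r\|q\|_{C^0}^{1-1/r}\|q\|_{C^r}^{1/r}$, applied to $q=\psi-\phi$, now gives $|a_\psi-a_\phi|=O(\delta^{1-1/r})$. During late pauses we therefore have $|x_1-a_\phi|=O(\delta^{1-1/r})$. Since $\phi'(a_\phi)=0$,
\[
\dot y=\lambda y\pm\epsilon+O(\delta^{2-2/r}).
\]
The constants depend on $r$ but not on the controller or on $\psi$. Choose $r$ with $\eta(2-2/r)>1$. For small $\epsilon$, the quantity $|y|$ then grows at rate at least $\epsilon/2$ throughout each late pause. The pauses have unbounded length, so the run leaves $X$, a contradiction. Hence $V^-_\epsilon(f)\le-\epsilon^\eta$.
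\end{proof}

\begin{remark}
Theorem~\ref{thm:gap} fails with no input at all. Let $f$ be $C^1$-close to $(1-|x|^2)x+(-x_2,x_1)^T$, an event of positive probability, and start at $(1,0)$. The solution approaches a limit cycle near the unit circle. Score infinite runs by $\min\{1/2,\ \liminf_kx_1(k^2),\ 3-\|x\|_\infty\}$, truncated at $-1$, and finite runs by $-1$. A disturbance parallel to $f$ only changes the speed. For large $k$, it can shift the phase by a full period during $[k^2,(k+1)^2]$, however small it is. Hence $V_\epsilon^+=1/2$ and $V_\epsilon^-\le-1/2$ for every $\epsilon>0$.
\end{remark}

\section{CONCLUSION AND FUTURE WORK}
For almost every drift under a smooth GP prior with full support, one nonvanishing input field is enough to make the optimal score of a given Lipschitz specification robust, even over an unbounded horizon. The modulus is a square root up to logarithms, and the exponent cannot be improved in general. The reason is that all constrained trajectories of one tilted model can be enforced by funnels. For the squared exponential prior, this gives an asymptotically optimal controller and a confidence interval that shrinks to the optimal score.

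Our constants come from compactness and are not explicit. We do not know whether the sample exponent $1/4$ is optimal. Other open questions are whether \eqref{contr} can be replaced by a closed-form law, and whether the results extend to priors of finite smoothness or to priors that fix some components of the drift.

\end{document}
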